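# MINIMAX LINEAR ESTIMATION FOR CAPACITIES: THE SCOPE OF THE HUBER–STRASSEN SOLUTION

Claude

*Autonomous unpublished manuscript*

Linear estimation of a scalar homogeneous signal field is studied for an arbitrary linear observation scheme and orthogonal noise of arbitrary known covariance. Let $\lambda$ be a nonatomic reference measure. The Huber–Strassen measure relative to $\lambda$ is shown to be least favorable for all 2-alternating capacities bounded by multiples of $\lambda$ if and only if the error, for bounded signal densities, depends only on one member of a two-parameter family of means. The family contains the harmonic, geometric and arithmetic means, and every member occurs. The proof determines all differentiable single-integral error formulas for problems with nonvanishing residual. For lattice fields in homogeneous noise of bounded spectral density, with a reference density bounded above and away from zero, the observation sets and noises admitting the Huber–Strassen solution are listed completely.

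*Key words and phrases.* Minimax estimation, Choquet capacities, random fields, Szegő's formula, Cotlar's identity.

## 1. Introduction.

Let $\{S_z\}$ be a scalar homogeneous field on $\mathbb R^n$ or $\mathbb Z^n$ whose spectral measure $m$ is carried by $\Omega$, a closed subset of $\mathbb R^n$ or the torus. We wish to estimate the linear functional of the field that has a given bounded transfer function $D$; the choice $D=1$ gives $S_0$. The data are linear functionals of the signal, corrupted by noise orthogonal to it. The transfer functions of the available estimates form a complex linear space $\mathscr H$ of bounded Borel functions, and the mean-square error is

$$e(h;m)=\int_\Omega|D-h|^2\,dm+Q(h),\qquad e(m)=\inf_{h\in\mathscr H}e(h;m).\tag{1}$$

Here $Q$ is a nonnegative Hermitian form determined by the noise covariance. We assume nothing further about $\mathscr H$ and $Q$, so (1) covers all observation sets and allows inhomogeneous noise. If $m$ is known only to lie in some class, a member of the class that maximizes $e(m)$ is called least favorable.

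For smoothing, where the whole field is observed in homogeneous noise, Poor [10] treated signal and noise classes generated by 2-alternating capacities. He proved that the pair constructed by Huber and Strassen [7] for testing one class against the other is least favorable. Solutions of the same type are known for one-step prediction [6, 13], for interpolation of one missing value [8, 12], and for causal filtering in white or Markov noise [9, 13]. Each rests on a special formula for the error, such as those of Szegő, Kolmogorov, and Yovits and Jackson [14]. For other problems, the general results of Vastola and Poor [13] and Franke [3] describe the least-favorable spectrum only implicitly.

In this paper we determine which problems (1) are solved by the Huber–Strassen construction. For $0\le a\le b\le\infty$, a probability measure $\lambda$, and an integrable $f\ge0$, put

$$\Phi_{a,b}(t)=\int_1^t\frac{1+a}{s+a}\,\frac{1+b}{s+b}\,ds,\qquad M_{a,b}(f)=\Phi_{a,b}^{-1}\Big(\int\Phi_{a,b}(f)\,d\lambda\Big).\tag{2}$$

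A factor with an infinite parameter is read as 1, and $\Phi_{a,b}(0)$ may be $-\infty$. Thus $M_{0,0}$, $M_{0,\infty}$ and $M_{\infty,\infty}$ are the harmonic, geometric and arithmetic means.

The main result is Theorem 3.2. For nonatomic $\lambda$, it states that the Huber–Strassen solution relative to $\lambda$ is valid for all capacities bounded by multiples of $\lambda$ exactly when every bounded density $f$ gives the same error as the constant density $M_{a,b}(f)$, for some fixed $a$ and $b$. Theorem 3.3 realizes every pair $(a,b)$ and solves the resulting minimax problems for all capacities. Section 4 shows, under boundedness conditions on the noise and reference densities, that the classical examples and their half-space versions exhaust the nontrivial possibilities for estimating a value of a lattice field in homogeneous noise.

The central step is to show that the minimax property forces Cotlar's identity [2] for the Hilbert transform, although (1) involves no ordering of time. The $L^4$ estimate used below is also Cotlar's, and the idea that an operator identity of this kind produces an exponential formula goes back to Baxter [1]. The closest earlier converse known to us is in the theory of Srinivasan and Wang [11], where Szegő's formula characterizes weak-* Dirichlet algebras among function algebras with a multiplicative measure. Here neither an algebra nor the form of the error is given in advance.

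## 2. The single-integral error formulas.

Throughout, $\lambda$ is a nonatomic Borel probability measure on $\Omega$, and $\mathscr F$ is the set of positive Borel functions that are bounded and bounded away from zero. We write $e(f)$ for $e(f\lambda)$. Equalities of functions hold almost everywhere, and a bounded function also denotes the operator of multiplication by it.

Complete $\mathscr H$ in the norm $(\int|h|^2d\lambda+Q(h))^{1/2}$. Let $J$ be the natural contraction of the completion into $L^2(\lambda)$, and put $R=JJ^*$, so that $0\le R\le I$. For $f=1+u\in\mathscr F$, the quadratic part of $e(h;f\lambda)$ is given by the operator $I+J^*uJ\ge\min(1,\inf f)I$. Hence there is a unique optimal $h_f$ in the completion, and $I+Ru$ is invertible. Call $\psi_f=D-Jh_f$ the *residual*. The normal equation is $h_f=J^*(D+u\psi_f)$, and therefore

$$(I+Ru)\psi_f=\psi_1=(I-R)D.\tag{3}$$

In particular, $\psi_f$ is real analytic in $f\in\mathscr F$. Moreover, for bounded real $x$,

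$$e(f)-e(1)=\int u\psi_f\bar\psi_1\,d\lambda,\qquad \frac{d}{dt}e(f+tx)\Big|_{t=0}=\int x|\psi_f|^2d\lambda.\tag{4}$$

The first formula follows from $e(f)=e(1)+\|h_f-h_1\|^2+\int u|\psi_f|^2d\lambda$ and $h_f-h_1=J^*(u\psi_f)$. The second follows from the optimality of $h_f$.

In the rest of this section we suppose that $\psi_1\ne0$ almost everywhere. Let $\lambda_1$ be the probability measure proportional to $|\psi_1|^2\lambda$. Norms refer to $\lambda_1$, and $E$ denotes expectation under $\lambda_1$, regarded also as the projection onto the constants. The operator $R_1=\psi_1^{-1}R\psi_1$ on $L^2(\lambda_1)$ is unitarily equivalent to $R$. Write

$$R_1=G+iK,$$

where $G$ and $K$ map real functions to real functions. Then $G$ is symmetric, $K$ is skew-symmetric, and $\|K\|\le1$.

**THEOREM 2.1.** *Suppose $\psi_1\ne0$ almost everywhere. The following are equivalent.*

(i) *For each $f\in\mathscr F$, $|\psi_f/\psi_1|$ is constant on $\{f=1\}$.*

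(ii) *There are bounded real functions $\alpha$ and $\gamma\ge0$, and real constants $\beta,\delta$, such that $G=\alpha+\beta E$ and*

$$(Kx)(Ky)-K(xKy+yKx)=\gamma xy+\delta\,Ex\,Ey\tag{5}$$

*for all bounded real $x,y$.*

(iii) *There are Borel functions $0\le a\le b\le\infty$ and a smooth increasing function $\Psi$ such that*

$$e(f)=\Psi\Big(\int\Phi_{a(\omega),b(\omega)}(f(\omega))\,\lambda_1(d\omega)\Big),\qquad f\in\mathscr F.\tag{6}$$

*One may take $(1+a)^{-1}=\alpha+\sqrt\gamma$ and $(1+b)^{-1}=\alpha-\sqrt\gamma$.*

By (4), any formula $e(f)=\Psi(\int\Phi(\omega,f(\omega))\,d\lambda)$ that can be differentiated by the chain rule under the integral sign implies (i). So every such formula can be put in the form (6).

PROOF. The preceding remark shows that (iii) implies (i). Steps 1–3 derive (ii) from (i), and Step 4 derives (iii) from (ii).

*Step 1: the operator $G$.* Let $\Gamma(x,y)$ be the left side of (5). For bounded real $u$, the Neumann series in (3) gives, in $L^1$,

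$$|\psi_{1+tu}/\psi_1|^2=1-2tGu+t^2\big[(Gu)^2+2G(uGu)+\Gamma(u,u)\big]+O(t^3).$$

By (i), each coefficient is constant on $\{u=0\}$.

For $0<\lambda_1(A)<\frac12$, write the value of $G1_A$ off $A$ as $\beta_A\lambda_1(A)$. Symmetry of $G$ gives $\beta_A=\beta_B$ for disjoint $A,B$. Any two such sets are disjoint from a third, so $\beta_A$ is a constant $\beta$. Thus $(G-\beta E)1_A$ vanishes off $A$, first for these sets and then, by additivity, for all $A$. It follows that $G-\beta E$ is multiplication by a bounded real function $\alpha$.

The terms $(Gu)^2$ and $G(uGu)$ are now constant on $\{u=0\}$, and hence so is $\Gamma(u,u)$. By polarization, $\Gamma(x,y)$ is constant on $\{x=y=0\}$.

*Step 2: the form of $\Gamma$.* Since $K$ is skew-symmetric,

$$\tau(x,y,u):=E[u\Gamma(x,y)]=E[u\,Kx\,Ky+x\,Ky\,Ku+y\,Kx\,Ku].$$

This form is symmetric, and it is continuous under bounded almost-everywhere convergence. Put $k=K1$. Since $E[1_AK1_A]=0$, we have for any constant $c$

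$$\tau(1_A,1_A,1_A)=3\|1_AK1_A\|^2,\qquad \tau(1_A,1_A,1)=\|K1_A\|^2+2E[(k-c)1_AK1_A].\tag{7}$$

For disjoint sets $A,B,C$ of positive measure, consider the ratio of $\tau(1_A,1_B,1_C)$ to $\lambda_1(A)\lambda_1(B)\lambda_1(C)$. By Step 1, it is unchanged when one set is replaced by another that is disjoint from the remaining two. Any two triples of sets of measure less than $1/9$ can be connected by such replacements, through a triple disjoint from both. So the ratio is a constant $\delta$ for small sets, and by additivity for all disjoint triples.

For $\lambda_1(A)\le\frac12$, let $\eta(A)$ be the value of $\Gamma(1_A,1_A)-\delta\lambda_1(A)^2$ off $A$. The definition of $\delta$ makes $\eta$ additive, and

$$\eta(A)=\frac{\tau(1_A,1_A,1)-\tau(1_A,1_A,1_A)}{\lambda_1(A^c)}-\delta\lambda_1(A)^2.$$

By (7), $\eta(A)\to0$ as $\lambda_1(A)\to0$. Also by (7), $|\eta(A)|\le(12+|\delta|)\lambda_1(A)$ if $k$ oscillates by at most 1 on $A$. Every set is a countable disjoint union of sets of this kind, so the bound holds in general. Thus $\eta$ has a bounded density, which we again call $\eta$.

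Subtract from $\tau(x,y,u)$ the form

$$\delta\,Ex\,Ey\,Eu+E(\eta xy)Eu+E(\eta xu)Ey+E(\eta yu)Ex.$$

On indicators of cells of a partition into small sets, the difference vanishes unless all three cells coincide. Its value at $(1_A,1_A,1_A)$ is therefore additive in $A$. By (7), this value is $3\|1_AK1_A\|^2+O(\lambda_1(A)^2)$, so it has a bounded nonnegative density $\gamma$. Passing from simple to bounded functions, we obtain

$$\Gamma(x,y)=\gamma xy+\delta\,Ex\,Ey+E(\eta xy)+\eta\,(xEy+yEx).\tag{8}$$

*Step 3: $\eta=0$.* For bounded $x$, (8) shows that $(Kx)^2=\Gamma(x,x)+2K(xKx)$ lies in $L^2$, and that

$$\|Kx\|_4^2\le \mathrm{const}\cdot\|x\|_4^2+2\|x\|_4\|Kx\|_4 .$$

So $K$ is bounded on $L^4$, and (8) extends to $x,y\in L^4$.

Write $x*y=xKy+yKx$. Then $E(x*y)=0$ and $K(x*y)=Kx\,Ky-\Gamma(x,y)$. For bounded real $x,y,u$ we have $x*y\in L^4$, and

$$(x*y)*u=(x\,Ky\,Ku+y\,Kx\,Ku+u\,Kx\,Ky)-u\Gamma(x,y),$$
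$$K((x*y)*u)=Kx\,Ky\,Ku-\Gamma(x,y)Ku-\Gamma(x*y,u).$$

Apply $K$ to the first line and compare with the second. It follows that

$$K(u\Gamma(x,y))-\Gamma(x,y)Ku-\Gamma(x*y,u)$$

is symmetric in $x,y,u$. Now substitute (8). The terms in $\delta$ cancel, and those in $\gamma$ are symmetric by themselves. Hence

$$Z(x,y,u)=Ey\,[K(\eta xu)-\eta xKu]+Ex\,[K(\eta yu)-\eta yKu]-\eta\,(x*y)Eu-E[\eta\,(x*y)u]$$

is symmetric. If $Ex=Ey=0$, the equality $Z(x,1,y)=Z(y,1,x)$ says that $\eta\,(xKy-yKx)$ is constant.

Suppose that $\eta$ is nonzero and of one sign on a set $C$ with $0<\lambda_1(C)<1$. Let $x,y$ be bounded real functions of mean zero that vanish off $C$. The constant just found is then zero, so $xKy=yKx$. Integrating and using skew-symmetry gives $E(yKx)=0$. As $y$ is arbitrary, $Kx$ is constant on $C$, and likewise $Ky$. Taking $x,y$ linearly independent in $xKy=yKx$ shows that $Kx=0$ on $C$.

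Thus $xKx=0$, and (8) reads $(Kx)^2=\gamma x^2+E(\eta x^2)$. Choose $x\ne0$ vanishing on a part of $C$ of positive measure. On that part we get $E(\eta x^2)=0$, which is impossible. So $\eta=0$, and (ii) holds.

*Step 4: the formula.* Assume (ii). For $f=1+u\in\mathscr F$ put

$$\varphi=\psi_f/\psi_1,\qquad \zeta=u\varphi,\qquad F=E\zeta,\qquad N=1-\beta F.$$

By (4), $F$ is a fixed positive multiple of $e(f)-e(1)$, and its derivative in the direction $x$ is $E(x|\varphi|^2)$. Equation (3) becomes

$$iK\zeta=N-(1+\alpha u)\varphi.$$

As in Step 3, (5) makes $K$ bounded on $L^4$. For small $u$ we therefore have $\zeta\in L^4$, and the complex-bilinear extension of (5) applies to $(\zeta,\bar\zeta)$. The last display gives

$$|K\zeta|^2=N^2-2N(1+\alpha u)\operatorname{Re}\varphi+(1+\alpha u)^2|\varphi|^2,$$
$$\zeta K\bar\zeta+\bar\zeta K\zeta=-2N\operatorname{Im}\zeta,\qquad K\operatorname{Im}\zeta=(1+\alpha u)\operatorname{Re}\varphi-N.$$

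Substitution in (5) yields

$$\big[(1+\alpha u)^2-\gamma u^2\big]\,|\varphi|^2=P(F),\qquad P(F)=(1-\beta F)^2+\delta F^2.\tag{9}$$

By analyticity along the segment from 1 to $f$, (9) holds for all $f\in\mathscr F$.

The bracket in (9) is $(1+r_+u)(1+r_-u)$, where $r_\pm=\alpha\pm\sqrt\gamma$. We claim that $0\le r_\pm\le1$. Otherwise the bracket has a measurable root $u_0(\omega)$ that stays in a compact subinterval of $(-1,\infty)$ on a set of positive measure. Taking $u=u_01_A$, with $A$ a nonnull subset of that set, gives $P(F)=0$. But $\|\varphi\|$ is bounded uniformly in $A$, because

$$(\inf f)\int|\psi_f|^2d\lambda\le e(f)\le(\sup f)\int|D|^2d\lambda.$$

Hence $F\to0$ as $\lambda_1(A)\to0$, contradicting $P(0)=1$.

We may therefore define $a,b$ as in the statement, and (9) becomes

$$|\varphi|^2=P(F)\,\Phi_{a,b}'(f).\tag{10}$$

By (3), $\varphi$ is not the zero function, so $P>0$ on the range of $F$. Integrating along the segment from 1 to $f$ gives

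$$\int_0^F\frac{ds}{P(s)}=E\,\Phi_{a,b}(f),$$

which is (6). ∎

## 3. The minimax solution for capacity classes.

By a *capacity* we mean a finite increasing function $v$ on the Borel sets that vanishes at $\emptyset$, is continuous along increasing sequences and along decreasing sequences of closed sets, and satisfies $v(A\cup B)+v(A\cap B)\le v(A)+v(B)$. Its class $\mathscr M_v$ consists of the measures $m\le v$ with $m(\Omega)=v(\Omega)$. This class is convex and weakly compact [7]. We need the following case of [7, Theorem 4.1], stated for capacities of arbitrary total mass as in [10, Lemma 2.1].

**LEMMA 3.1** (Huber–Strassen). *For each capacity $v$ there are $q\in\mathscr M_v$ and a version $\pi$ of $dq/d\lambda$, infinite on the singular part of $q$, such that $q(\pi<t)=v(\pi<t)$ for all $t\in[0,\infty]$.*

We call any such $q$ a *Huber–Strassen measure* of $v$ relative to $\lambda$. It maximizes $\int\phi(\pi)\,dm$ over $\mathscr M_v$ for every bounded continuous nonincreasing $\phi$ on $[0,\infty]$.

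Let $a<\infty$ and $\Phi=\Phi_{a,b}$, so that $\Phi$ is concave and $\Phi'(\infty)=0$. If $m\in\mathscr M_v$ has absolutely continuous part $f\lambda$, then

$$\int[\Phi(f+\varepsilon)-\Phi(\pi+\varepsilon)]\,d\lambda\le\int\Phi'(\pi+\varepsilon)(f-\pi)\,d\lambda\le\int\Phi'(\pi+\varepsilon)\,d(m-q)\le0.$$

Letting $\varepsilon\downarrow0$, we obtain

$$M_{a,b}(f)\le M_{a,b}(\pi).\tag{11}$$

If $\psi_1$ is the zero function, then $e$ is constant on bounded densities, and conditions (a), (b), (c) and (e) below hold trivially. We set this case aside.

**THEOREM 3.2.** *Suppose $\lambda$ is nonatomic and $\psi_1$ is not the zero function. The following are equivalent.*

(a) *For every capacity $v$ bounded by a multiple of $\lambda$, every Huber–Strassen measure of $v$ relative to $\lambda$ is least favorable in $\mathscr M_v$.*

(b) *For all $f_0\in\mathscr F$ and $t>0$, the density $\max(f_0,t)$ maximizes $e$ among the $f\in\mathscr F$ that have the same integral and satisfy $f\ge f_0$.*

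(c) *For $f\in\mathscr F$, $e(f)$ depends only on the distribution of $f$ under $\lambda$.*

(d) *$|\psi_1|$ is constant, and condition* (ii) *of Theorem 2.1 holds with constant $\alpha$ and $\gamma$.*

(e) *There are constants $0\le a\le b\le\infty$ such that $e(f)=e(M_{a,b}(f))$ for all bounded $f\ge0$.*

PROOF. Assume (a). Given $f_0$ and $t$, put $\varepsilon=\int(t-f_0)^+d\lambda$ and take a constant $C\ge\max(t,\sup f_0)$. The set function

$$v(A)=\int_Af_0\,d\lambda+\min\Big\{\varepsilon,\int_A(C-f_0)\,d\lambda\Big\}$$

is a capacity bounded by $C\lambda$. Its class consists of the densities between $f_0$ and $C$ with integral $\int f_0\,d\lambda+\varepsilon$. The density $\pi=\max(f_0,t)$ satisfies Lemma 3.1, because each nonempty set $\{\pi<s\}$ carries all of the added mass. Since $C$ is arbitrarily large, (b) follows.

Next we show that each of (b) and (c) implies

$$|\psi_f|\text{ is constant on every set on which }f\in\mathscr F\text{ is constant.}\tag{12}$$

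Let $f=t$ on $A$. Under (c), the second formula in (4) shows that $|\psi_f|^2$ has equal integrals over subsets of $A$ of equal measure, which gives (12).

Under (b), suppose first that $f\ge t$ everywhere, and take $f_0=f-(t/2)1_A$. Let $x$ be bounded and real, have integral zero, and vanish off $A$. Then $f+sx$ competes in (b) for small $s$ of either sign, so $\int x|\psi_f|^2d\lambda=0$. For general $f$, this equality holds at $f+s1_{A^c}$ for all large $s$. By analyticity it holds at $s=0$, which again gives (12).

Assume (12). Taking $f=1$ shows that $|\psi_1|$ is a positive constant. So $\lambda_1=\lambda$, and condition (i) of Theorem 2.1 holds. For constant $u$, (9) and (12) show that $(1+\alpha u)^2-\gamma u^2$ does not depend on $\omega$. Hence $\alpha$ and $\gamma$ are constant, which is (d).

Under (d), formula (6) has constant $a,b$ and gives (e) on $\mathscr F$. It extends to bounded $f\ge0$ because $e(f+\varepsilon)\downarrow e(f)$ as $\varepsilon\downarrow0$.

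Finally, (e) clearly implies (c). It implies (a) by (11) when $a<\infty$, and by the constancy of total mass on $\mathscr M_v$ when $a=\infty$. ∎

If $\pi\in\mathscr F$ in (a), then (10) shows that $|\psi_\pi|^2$ is a nonincreasing function of $\pi$. The estimate $h_\pi$ and the measure $q$ then form a saddle point, by the same reasoning as in [10].

We now show that every pair $(a,b)$ occurs. Following Helson and Lowdenslager [5], call $\Lambda\subset\mathbb Z^n$ a *half-space* if it is closed under addition and the sets $\Lambda$, $-\Lambda$, $\{0\}$ partition $\mathbb Z^n$. It is the set of positive elements of a total order. Write $\chi_z(\omega)=e^{iz\cdot\omega}$.

**THEOREM 3.3.** *Let $\lambda$ be normalized Lebesgue measure on the torus, let $0\le a\le b\le\infty$, and let $0<c\le\infty$. Suppose $S_0$ is estimated from $Y_z=S_z+N_z$, where the $N_z$ are uncorrelated and have variance $a$ on a half-space $\Lambda$, $b$ on $-\Lambda$, and $c$ at the origin. Infinite variance means that the site is not observed. Then, for every finite measure $m$,*

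$$e(m)=\frac{s}{1+s/c},\qquad s=\begin{cases}M_{a,b}(dm/d\lambda),&a<\infty,\\ m(\Omega),&a=\infty.\end{cases}\tag{13}$$

*For every capacity $v$, every Huber–Strassen measure $q$ relative to $\lambda$ is least favorable, and $\inf_h\sup_{m\in\mathscr M_v}e(h;m)=e(q)$.*

PROOF. Here $R\chi_z=(1+\operatorname{Var}N_z)^{-1}\chi_z$, and $\psi_1$ is a positive constant. Let $\sigma_z$ be $1$ on $\Lambda$, $-1$ on $-\Lambda$ and $0$ at the origin, and define $\mathcal C\chi_z=-i\sigma_z\chi_z$. Then $G=\alpha+\beta E$ and $K=\kappa\,\mathcal C$, where $\alpha+\kappa=(1+a)^{-1}$ and $\alpha-\kappa=(1+b)^{-1}$. Checking signs gives

$$\sigma_{z+z'}(\sigma_z+\sigma_{z'})-\sigma_z\sigma_{z'}=1-1_{\{z=z'=0\}}.$$

This is (5) for trigonometric polynomials, with $\gamma=-\delta=\kappa^2$. The continuity of $\tau$ extends it to bounded functions. So Theorem 3.2(e) holds with the given $a,b$. For a constant density $s$, only $Y_0$ is correlated with $S_0$, and the error is $s/(1+s/c)$. This proves (13) for bounded densities.

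The case $a=\infty$ of (13) is immediate, so let $a<\infty$ and $f=dm/d\lambda$. The inequality $e(m)\ge e(\min(f,j))$ gives the lower bound in (13) as $j\to\infty$.

For the upper bound, let $f_j\lambda$ be the average of the translates of $m$ over a centered cube of side $1/j$. Translation preserves $\mathscr H$ and $Q$, so $e(f_j)\ge e(m)$. Each $f_j$ is bounded, $\int f_j\,d\lambda=m(\Omega)$, and $f_j\to f$ almost everywhere. Since $\Phi_{a,b}(t)=o(t)$ at infinity, the positive parts of $\Phi_{a,b}(f_j)$ are uniformly integrable. Fatou's lemma gives $\limsup M_{a,b}(f_j)\le M_{a,b}(f)$, and (13) follows.

Now $q$ is least favorable by (11), or trivially if $a=\infty$. The last assertion follows from Fan's minimax theorem [4], since $e(h;m)$ is convex in $h$ and is continuous and affine in $m$ on the compact convex set $\mathscr M_v$. ∎

## 4. The case of homogeneous noise.

Suppose now that $Q(h)=\int|h|^2g\,d\lambda$, with $g\ge0$ bounded. Let $H$ be the closure of $\mathscr H$ in $L^2(\lambda)$, and let $L^2_0$ be the space of functions of mean zero. A bar denotes complex conjugation.

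Call a closed subspace $L\subset L_0^2$ a *Hardy subspace* if $L^2_0$ is the orthogonal sum of $L$ and $\bar L$, and the product of any two members of $L$ with bounded real parts lies in $L$. The model is the space of $H^2$ functions on the disc that vanish at the origin. By density, a bounded member of a Hardy subspace multiplies the subspace into itself.

**THEOREM 4.1.** *Suppose $g$ is bounded, $\dim H\ge2$, and $\psi_1$ is not the zero function. The conditions of Theorem 3.2 hold if and only if $g$ and $|\psi_1|$ are constant and*

$$\psi_1^{-1}H=L\quad\text{or}\quad\psi_1^{-1}H=L\oplus\mathbb C,$$

*where $L$ is either $L^2_0$ or a Hardy subspace.*

PROOF. We first restate the product condition. If $L_0^2=L\oplus\bar L$, the projection onto $L$ is $\frac12(I-E+i\mathcal C)$, where $\mathcal C$ is real and skew-symmetric, $\mathcal C1=0$, and $\mathcal C^2=E-I$. The members of $L$ are the functions $x+i\mathcal Cx$ with $x$ real and of mean zero. For bounded $x,y$, the product of two such functions lies in $L$ exactly when

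$$xy-\mathcal Cx\,\mathcal Cy=-\mathcal C(x\,\mathcal Cy+y\,\mathcal Cx).$$

If $\mathcal C$ satisfies (5) with constant coefficients, taking expectations forces $\gamma=1$ and $\delta=-1$. Therefore $L$ is a Hardy subspace if and only if $\mathcal C$ satisfies (5) with constant coefficients. When $g$ is constant, $(1+g)R_1$ is the projection onto $\psi_1^{-1}H$. So the stated conditions imply (d).

Conversely, assume (d), and put $w=1+g$. For $x\in L^2$, $Rx$ is the member of $H$ with $\langle wRx,h\rangle=\langle x,h\rangle$ for all $h\in H$. Hence $R$ has range $H$, and $R_1wR_1=R_1$. Taking real and imaginary parts gives, modulo bounded operators of finite rank,

$$\alpha^2w-KwK=\alpha,\qquad\alpha(wK+Kw)=K.\tag{14}$$

Also $\alpha\ne0$. Otherwise $0\le R_1\le2G=2\beta E$, and $R_1$ would have rank at most one.

Let $w_0$ be in the essential range of $w$. Choose sets $A_j$, of positive measure tending to zero, on which $w\to w_0$ uniformly and on which the oscillation of $k=K1$ tends to zero. The unit vectors $x_j=\lambda(A_j)^{-1/2}1_{A_j}$ tend weakly to zero. By (5) and (7),

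$$\|1_{A_j}Kx_j\|^2\to\gamma/3,\qquad\|Kx_j\|^2\to\gamma.$$

If $\gamma>0$, apply the second equation of (14) to $x_j$ and restrict to $A_j$; this gives $2\alpha w_0=1$. If $\gamma=0$, the first equation gives $\alpha w_0=1$. In either case $w$ is constant, and $\Pi=wR_1$ is the projection onto $\psi_1^{-1}H$.

We next show that $k=0$. The real part of $\Pi^2=\Pi$ shows that $K^2$ is a linear combination of $I$ and $E$. So $K(k)=K^21$ is constant, with value $-Ek^2$. Then (5), with $x=y=1$, shows that $k^2$ is constant.

Define $Wx=kKx-K(kx)$. By (5) with $y=1$, we have $W=K^2+\gamma I+\delta E=c_1I+c_2E$ for some constants $c_1,c_2$. Since $k^2$ is constant, $W$ anticommutes with multiplication by $k$, so that

$$2c_1kx+c_2\,[kEx+E(kx)]=0\qquad\text{for all }x.$$

If $k\ne0$, a nonzero $x$ orthogonal to $1$ and $k$ gives $c_1=0$, and then $x=1$ gives $c_2=0$. This contradicts $W1=2k^2$. Thus $k=0$.

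It follows that $\Pi$ commutes with $E$. Put $L=\Pi L^2_0$, which is nonzero since $\dim H\ge2$. On $L^2_0$, the projections onto $L$ and $\bar L$ have sum $2\alpha wI$. If $L\ne L^2_0$, the second projection has both $2\alpha w$ and $2\alpha w-1$ as eigenvalues, so $2\alpha w=1$. Then $L_0^2=L\oplus\bar L$ and $\mathcal C=2wK$, and $L$ is a Hardy subspace by the first paragraph. ∎

**THEOREM 4.2.** *Let $S_0$ be estimated from $\{S_z+N_z;\ z\in T\}$, where $T\subset\mathbb Z^n$ has at least two points. Suppose the noise is homogeneous and its spectral measure $\nu$ has a bounded density; if $\nu=0$, suppose $0\notin T$. Let $\lambda$ have a Lebesgue density that is bounded and bounded away from zero. Then the Huber–Strassen measures relative to $\lambda$ are least favorable for every capacity if and only if $\nu$ is a nonnegative multiple of $\lambda$ and one of the following holds.*

1. *$T=\mathbb Z^n$ (smoothing).*
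2. *$T=\mathbb Z^n\setminus\{0\}$ and $\lambda$ is Lebesgue measure (interpolation).*
3. *$T$ is a half-space and $\lambda$ is Lebesgue measure (one-step prediction).*
4. *$T=\Lambda\cup\{0\}$ for a half-space $\Lambda$, and either $\lambda$ is Lebesgue measure, or $\Lambda$ has a least element $\xi$ and $\lambda$ has density $(1-|\rho|^2)|1-\rho\chi_\xi|^{-2}$ with $|\rho|<1$ (filtering in white or Markov noise).*

PROOF. For $U\subset\mathbb Z^n$, let $[U]$ be the closed span of $\{\chi_z;\ z\in U\}$ in $L^2(\lambda)$. By the hypothesis on $\lambda$, it consists of the functions whose ordinary Fourier coefficients vanish off $U$.

The residual $\psi_1$ is not zero. This is clear if $0\notin T$. If $0\in T$ and $\psi_1=0$, the normal equation tested against $1$ would give $\nu=0$.

*Necessity.* Theorem 4.1 applies and shows that $\nu$ is a multiple of $\lambda$. Put $T_0=T\cup\{0\}$ and $\mathcal A=L\oplus\mathbb C$. Since $1-\psi_1\in H=[T]$, we have $[T_0]=\psi_1\mathcal A$. If $0\in T$, then $\psi_1$ is constant. If $0\notin T$, then $[T]=\psi_1L$.

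Suppose $L=L^2_0$. Then $T_0=\mathbb Z^n$, and $0\in T$ gives case 1. If $0\notin T$, the measure $\psi_1\lambda$ annihilates every nontrivial character. Since $|\psi_1|$ is constant, $\lambda$ is Lebesgue measure, which is case 2.

Suppose $L$ is a Hardy subspace, and consider the semigroup

$$\Sigma=\{z:\ z+T_0\subset T_0\}\subset T_0.$$

The bounded functions $\chi_z/\psi_1$, $z\in T_0$, span $\mathcal A$ and multiply it into itself. They therefore multiply $[T_0]$ into itself, and so belong to $[\Sigma]$. Conversely, for $z\in\Sigma$ the character $\chi_z$ multiplies $\mathcal A$ into itself, and so belongs to $\mathcal A$. Thus $\mathcal A=[\Sigma]$. Since $\mathcal A+\bar{\mathcal A}=L^2$ and $\mathcal A\cap\bar{\mathcal A}=\mathbb C$, the set $\Lambda=\Sigma\setminus\{0\}$ is a half-space.

If $0\notin T$, then $[T]=\psi_1L$ gives $T+\Sigma\subset T$. So $T$ misses $-\Sigma$, and $T=\Lambda$. Now $\psi_1\mathcal A=\mathcal A$, so both $\psi_1$ and $\bar\psi_1$ lie in $\mathcal A$, and $\psi_1$ is constant. Hence $E\chi_z=0$ for $z\in\Lambda$, which gives case 3.

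If $0\in T$, then $T=\Sigma$. Put $r(z)=E\chi_z$. Orthogonality of $L$ and $\bar L$ gives

$$r(z+z')=r(z)r(z'),\qquad z,z'\in T.\tag{15}$$

If $\lambda$ is not Lebesgue measure, then $r(z)\ne0$ for some $z\in\Lambda$. For any such $z$, (15) gives $|r(z')|\ge|r(z)|$ whenever $0<z'\le z$. By the Riemann–Lebesgue lemma there are only finitely many such $z'$. So $\Lambda$ has a least element $\xi$, and $z$ is a multiple of $\xi$. Thus $r$ vanishes off $\mathbb Z\xi$, and $r(j\xi)=r(\xi)^j$ for $j\ge0$, with $|r(\xi)|<1$. This is case 4.

*Sufficiency.* Case 1 is contained in [10, Theorem 2.2]. Theorem 3.3 covers cases 2–4 when $\lambda$ is Lebesgue measure.

In the remaining case, $\xi$ can be completed to a basis of $\mathbb Z^n$, so $\chi_\xi$ is one coordinate of the torus. Because $\xi$ is the least positive element, $\Lambda\setminus\mathbb Z\xi$ is a union of cosets of $\mathbb Z\xi$. A Möbius automorphism of the disc, applied to the coordinate $\chi_\xi$, therefore preserves the uniform closure of $\mathscr H$. A suitable one carries $\lambda$ to Lebesgue measure. This homeomorphism transports errors, capacities and Huber–Strassen measures, and reduces the assertion to Theorem 3.3. ∎

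## 5. Discussion.

Under its boundedness conditions, Theorem 4.2 shows that the Huber–Strassen solution fails for some capacity in each of the following problems, whatever reference measure is used:

- smoothing with a finite positive lag;
- prediction two or more steps ahead;
- causal filtering of a time series in noise that is neither white nor first-order Markov;
- estimation from a finite set of two or more sites.

By Theorem 3.2(b), the failure already occurs for contamination of a nominal spectrum. The noise class in [10] may be any single measure, so the full conclusion of that paper, with both spectra uncertain, holds for no set $T\ne\mathbb Z^n$ of two or more sites.

Theorem 4.1 applies equally in continuous time. Let $\lambda=\nu$ be a nonatomic noise spectrum of unit power, and let $S_0$ be estimated from observations on $(-\infty,\ell]$, with $\ell\ge0$. Suppose the noise is not deterministic, so that $H\ne L^2(\lambda)$. Then validity of the Huber–Strassen solution implies (15) for all $z,z'\le\ell$. If $\ell>0$, this gives $|r|=1$ near the origin, which is impossible. Hence $\ell=0$ and the noise covariance is exponential. This is the Markov case studied in [9].

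Inhomogeneous noise supplies the means lying between the classical ones. For $a<b<\infty$, the number $s$ in (13) is determined by

$$\frac{s+a}{s+b}=\exp\int\log\frac{f+a}{f+b}\,d\lambda.$$

Theorem 3.3 thus gives the minimax error, for any capacity, of estimating a signal at the instant when the noise level changes. For a contamination class with nominal part $f_0\lambda$, one substitutes $f=\max(f_0,t)$, with $t$ fixed by the total power. The choices $(a,b,c)=(0,0,\infty)$, $(0,\infty,\infty)$, $(a,\infty,a)$ and $(a,a,a)$ recover interpolation, prediction, causal filtering and smoothing, respectively.

The restriction to bounded capacities in Theorem 3.2(a) cannot be removed for arbitrary $\mathscr H$. Conditions (b)–(e) do not see the values of transfer functions on $\lambda$-null sets, whereas a general capacity may charge such sets. Theorems 3.3 and 4.2 do not need this restriction.

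## REFERENCES

[1] BAXTER, G. (1960). An analytic problem whose solution follows from a simple algebraic identity. *Pacific J. Math.* **10** 731–742.

[2] COTLAR, M. (1955). A unified theory of Hilbert transforms and ergodic theorems. *Rev. Mat. Cuyana* **1** 105–167.

[3] FRANKE, J. (1985). Minimax-robust prediction of discrete time series. *Z. Wahrsch. verw. Gebiete* **68** 337–364.

[4] FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

[5] HELSON, H. and LOWDENSLAGER, D. (1958). Prediction theory and Fourier series in several variables. *Acta Math.* **99** 165–202.

[6] HOSOYA, Y. (1978). Robust linear extrapolations of second-order stationary processes. *Ann. Probab.* **6** 574–584.

[7] HUBER, P. J. and STRASSEN, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* **1** 251–263.

[8] KASSAM, S. A. (1982). Robust hypothesis testing and robust time series interpolation and regression. *J. Time Ser. Anal.* **3** 185–194.

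[9] POOR, H. V. (1979). Further results in robust Wiener filtering. *Proc. 18th IEEE Conf. Decision and Control* 494–499.

[10] POOR, H. V. (1982). Minimax linear smoothing for capacities. *Ann. Probab.* **10** 504–507.

[11] SRINIVASAN, T. P. and WANG, J.-K. (1966). Weak-* Dirichlet algebras. In *Function Algebras* 216–249. Scott, Foresman, Chicago.

[12] TANIGUCHI, M. (1981). Robust regression and interpolation for time series. *J. Time Ser. Anal.* **2** 53–62.

[13] VASTOLA, K. S. and POOR, H. V. (1984). Robust Wiener–Kolmogorov theory. *IEEE Trans. Inform. Theory* **IT-30** 316–327.

[14] YOVITS, M. C. and JACKSON, J. L. (1955). Linear filter optimization with game theory considerations. *IRE Nat. Conv. Record*, Part 4, 193–199.
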